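\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Which perceptrons freeze?\\ A criterion in terms of local Gaussian width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong and Li proved that a typical solution of the binary perceptron is far from every other solution. We ask which property of the hypercube and of the uniform measure is responsible. Intersect an arbitrary finite set of unit vectors with $m$ Gaussian half-spaces of fixed margin, and draw a solution $X$ from an arbitrary prior conditioned on the intersection. For small $r$ with $mr\gg\log m$, let $w$ be the Gaussian width of the set of weight vectors at distance about $r$ from $X$. We prove that, with high probability, none of these vectors is a solution if $w^2\le cmr^3$, and one of them is a solution if $w^2\ge Cmr^3$. The second statement assumes that the solution set has sufficiently more prior mass than any ball of a fixed radius. The first needs no such assumption, and it also holds for the optimizer of any fixed objective. As an application, for integer weights in $\{-L,\dots,L\}$ with $L\ge\log n$, zero margin and any density $0<\alpha<2$, the squared distance from a typical solution to the nearest other one is of order $\max\{1,n/(L\log L)^2\}$. Isolation therefore ends at $L\asymp\sqrt n/\log n$. The main new tool is a reverse of the FKG comparison of Gong and Li.
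\end{abstract}

\section{Introduction}\label{sec:intro}

A perceptron stores $m$ random patterns by choosing a weight vector that lies in $m$ random half-spaces. The geometry of the resulting solution set depends strongly on which weight vectors are allowed. For real weights and zero margin the solutions form a convex cone, which is nontrivial up to about $2n$ patterns in dimension $n$ \cite{Cov65}. For binary weights, statistical physics predicted that almost every solution is at Hamming distance of order $n$ from all the others \cite{KM89,HK14}. This property is called strong freezing. It was proved for symmetric constraints by Perkins and Xu \cite{PX24} and by Abbe, Li and Sly \cite{ALS21}. Gong and Li \cite{GL26} recently proved it for half-spaces, and for much more general constraints and disorder.

The main inequality of \cite{GL26} treats each constraint as a random subset of a finite set. It does not use the structure of the hypercube, and it uses the uniform measure only through a monotonicity property. This suggests a question: \emph{for which sets of weights, and for which ways of choosing a solution, is the chosen solution isolated?} For example, can a well-designed prior or regularizer prevent freezing, and how many bits per weight does it take to remove it? The inequality of \cite{GL26} cannot settle this, because it only ever rules neighbors out. In this paper we prove an inequality in the other direction. For Gaussian half-spaces, the two together give a criterion that is sharp up to constants.

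\subsection{Perceptron models with arbitrary weights}

Fix a margin $\kappa\in\RR$ and a finite set $A$ of points of the unit sphere $\Sph^{n-1}$. Several elements of $A$ may occupy the same point. Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors in $\RR^n$, and put
\[
 H(g)=\{x\in A:\ip gx\ge\kappa\},\qquad S_j=H(g_1)\cap\dots\cap H(g_j),\qquad S_0=A .
\]
The solution set is $S=S_m$. The \emph{Gaussian width} of a compact set $T\subset\RR^n$ is
\[
 w(T)=\EE\max_{v\in T}\ip gv,\qquad w(\varnothing)=0 .
\]
It is nonnegative, increasing in $T$, and invariant under translations.

A \emph{selection rule} gives, for each $T\subseteq A$, numbers $\mathsf p(x,T)\ge0$ that vanish for $x\notin T$ and sum to at most one. Given $S$, the selected solution $X$ equals $x$ with probability $\mathsf p(x,S)$. Events that involve $X$ are understood to require that a solution was selected. We call the rule \emph{monotone} if
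\begin{equation}\label{eq:monotone}
 \mathsf p(x,T')\ge\mathsf p(x,T)\qquad\text{whenever }x\in T'\subseteq T .
\end{equation}
This is the regularity axiom of random choice theory \cite{BM60}. The main example is the \emph{posterior sample} of a probability measure $\pi$ on $A$, called the prior. Here $\mathsf p(x,T)=\pi(x)/\pi(T)$ for $x\in T$, with $0/0=0$. The first solution in a fixed ordering of $A$ is another example. So is the maximizer over $S$ of any objective that does not depend on the patterns, with ties broken in a fixed order.

We measure the concentration of a prior at radius $\rho$ by
\[
 b_\rho(\pi)=\max_{x\in A}\pi\bigl(\{y\in A:|y-x|\le\rho\}\bigr).
\]

\subsection{A criterion for freezing}

For each $x\in A$ we fix a set $N(x)$ of potential neighbors. The basic choice is the shell $\{y\in A:r/2\le|y-x|\le r\}$.

\begin{theorem}\label{thm:main}
Fix $\kappa\in\RR$ and $\rho\in(0,1]$. There are positive constants $c_1,C_1$ depending only on $\kappa$, and $c_2,C_2,C_3$ depending only on $\kappa$ and $\rho$, such that the following holds. Let $n,m\ge1$, let $A\subset\Sph^{n-1}$ be finite, let $0<r\le1/(1+|\kappa|)$, and let $N(x)\subseteq\{y\in A:|y-x|\le r\}$ for each $x\in A$.
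\begin{enumerate}
\item[(a)] Suppose that $|y-x|\ge r/2$ for all $x\in A$ and $y\in N(x)$. If $X$ is selected by a monotone rule, then
\[
 \PP\bigl(w(N(X))^2\le c_1mr^3,\ S\cap N(X)\ne\varnothing\bigr)\le C_1\sqrt m\,e^{-c_1mr}.
\]
\item[(b)] If $X$ is the posterior sample of a prior $\pi$ and $t\ge C_2(1+mr)$, then
\[
 \PP\bigl(w(N(X))^2\ge tr^2,\ S\cap N(X)=\varnothing,\ \pi(S)\ge e^tb_\rho(\pi)\bigr)\le2e^{-c_2t}.
\]
\item[(c)] If $b_\rho(\pi)\le e^{-C_3m}$, then $\pi(S)\ge e^mb_\rho(\pi)$ with probability at least $1-e^{-m}$.
\end{enumerate}
\end{theorem}

Take $N(x)$ to be the shell, let $mr\gg\log m$, and put $t=2C_2mr$. On the event $\pi(S)\ge e^tb_\rho(\pi)$, and up to an event of vanishing probability, the posterior sample satisfies
\begin{align*}
 w(N(X))^2\le c_1mr^3\quad&\Longrightarrow\quad\text{the shell around $X$ contains no solution},\\
 w(N(X))^2\ge 2C_2mr^3\quad&\Longrightarrow\quad\text{the shell around $X$ contains a solution}.
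\end{align*}
The prior influences where $X$ lands. Whether $X$ has neighbors is then decided, up to constants, by the geometry of $A$ near that point. No symmetry of $A$ is needed. The hypothesis on $\pi(S)$ ensures that the posterior has not collapsed into a single ball. For small $r$, part (c) verifies it up to a number of constraints of order $\log(1/b_\rho(\pi))$. It can also be verified directly, as we do below for every density under Cover's capacity.

We give three applications, all with $m=\lfloor\alpha n\rfloor$. The first says that no prior or objective chosen independently of the patterns prevents freezing of binary weights.

\begin{corollary}\label{cor:cube}
Let $A=\{-1,1\}^n/\sqrt n$, $\alpha>0$ and $\kappa\in\RR$. There are $\delta,c,n_0>0$, depending only on $\alpha$ and $\kappa$, such that for $n\ge n_0$ and every monotone rule, the probability that $X$ has another solution within Hamming distance $\delta n$ is at most $e^{-c\sqrt n}$.
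\end{corollary}

The second locates the precision at which freezing disappears.

\begin{corollary}\label{cor:integer}
Let $0<\alpha<2$, let $L=L(n)\ge\log n$ be an integer, and let $S$ be the set of nonzero $\sigma\in\{-L,\dots,L\}^n$ with $\ip{g_j}\sigma\ge0$ for all $j\le m$. There are $c,C>0$, depending only on $\alpha$, such that with probability tending to one, $S$ is nonempty and a uniformly random $\sigma\in S$ satisfies
\[
 \frac{cn}{(L\log L)^2}<\min_{\tau\in S\setminus\{\sigma\}}|\tau-\sigma|^2\le\Bigl\lceil\frac{Cn}{(L\log L)^2}\Bigr\rceil .
\]
\end{corollary}

Thus a typical solution has no adjacent solution when $L$ is a small multiple of $\sqrt n/\log n$, and has one when $L$ is a large multiple. The change occurs at $\frac12\log_2n-\log_2\log n+O(1)$ bits per weight.

In the third application the width cannot be replaced by a count of the neighbors. We add $n$ weak binary weights to the binary perceptron and ask how many of the strong weights they release.

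\begin{corollary}\label{cor:twoscale}
Let $A=\{(\sigma,\eps\sigma')/\sqrt{(1+\eps^2)n}:\sigma,\sigma'\in\{-1,1\}^n\}\subset\Sph^{2n-1}$. For each $\kappa$ there is $\alpha_0>0$ such that for each $\alpha\in(0,\alpha_0]$ there are $c,C,\delta,\eps_0>0$ with the following property. For every fixed $\eps\in(0,\eps_0]$, with probability tending to one, $S$ is nonempty and a uniformly random solution $(\sigma,\sigma')$ satisfies:
\begin{enumerate}
\item[(i)] some solution $(\tau,\tau')$ has Hamming distance $d_H(\sigma,\tau)=\lfloor c\eps^{4/3}n\rfloor$;
\item[(ii)] no solution $(\tau,\tau')$ has $C\eps^{4/3}n\le d_H(\sigma,\tau)\le\delta n$.
\end{enumerate}
\end{corollary}

\subsection{Outline of the proof}

Consider first a planted solution, that is, a fixed $x$ conditioned to lie in $S$. Of order $mr$ constraints are within $r$ of being tight at $x$. A neighbor $y$ survives essentially when $(y-x)/r$ satisfies these constraints. So the rescaled neighbors form a smaller perceptron, with about $mr$ constraints and a weight set of squared width $w(N(x))^2/r^2$. Comparing these two numbers gives the threshold $mr^3$. Gordon's inequality excludes neighbors below the threshold. Above it, we show that each nearly tight constraint lowers the squared width of the surviving neighbors by only $O(1)$ (Lemma~\ref{lem:width}).

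Both conclusions must then be moved from the planted solution to $X$. For (a), the Poissonization and FKG argument of \cite{GL26} does this, since it needs only \eqref{eq:monotone}. It shows that $X$ is at least as constrained as a planted solution of the Poissonized model.

For (b) we need to know that $X$ is not much more constrained. Seen from $X$, a constraint is reweighted by the reciprocal of the fraction of solutions that satisfy it. This weight is unbounded, and it could concentrate on the constraints that are nearly tight at $X$. Lemma~\ref{lem:density} rules this out: the weight has a bounded moment of order $1+a$ even after the value of $\ip gX$ is fixed. The proof is a Gaussian integration by parts, in which the mass on the boundary of the half-space appears multiplied by one minus an average overlap. The hypothesis on $\pi(S)$ keeps this factor away from zero. The estimate is uniform in the prior, so we can apply it $m$ times, each time absorbing into the prior the width that has been lost so far. Each step costs a factor $1+O(r)$. The total cost $e^{O(mr)}$ is of the same order as in the planted model.

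\subsection{Discussion and related work}

\paragraph{Freezing.}
The closest work is \cite{GL26}. It treats the uniform measure on the hypercube, for more general disorder and constraints than ours, and proves isolation. Part (a) combines its method with Gordon's inequality \cite{Gor85,Gor88}, which Stojnic \cite{Sto13} applied to discrete perceptrons. Corollary~\ref{cor:cube} needs only a small change to the argument of \cite{GL26}. Our main contribution is part (b) and the resulting two-sided criterion. Lemma~\ref{lem:negative} is a version of an estimate of Talagrand for one random half-space \cite{Tal11}, and we include its short proof.

Perceptrons with a bounded number of weight levels were studied by the replica method in \cite{GS90,BGLSZ16}, and freezing in random integer programs is the subject of \cite{AAP26}. Physics calculations indicate that reweighting solutions by a suitable function of their margins can remove freezing \cite{MPZ26}. Such weights depend on the patterns, so this is consistent with Corollary~\ref{cor:cube}. Isolated solutions are known to be hard to find for stable algorithms \cite{GHLS26} and for online algorithms \cite{LS26}. By Corollary~\ref{cor:cube}, the lexicographically first solution and the maximizer of any fixed objective are such solutions with high probability, whenever they exist.

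\paragraph{Hyperplane tessellations.}
The ratio of a squared local width to $r^3$ already appears in bounds for random hyperplane tessellations \cite{OR15,DMS22}, which build on \cite{PV14}. Those bounds control all cells at once, and they also contain a covering number of the whole set. On the hypercube they require $m$ to be a large multiple of $n$, where the zero-margin perceptron has no solution. Theorem~\ref{thm:main} concerns one prescribed cell, and its threshold has no global term.

\paragraph{Limitations.}
Our constants do not match, and we treat only Gaussian half-spaces. Part (b) is proved for posterior samples, not for all monotone rules. It produces neighbors, but it does not show that the solution set is connected.

\medskip
Throughout, $P_x$ is the orthogonal projection onto $x^\perp$ and $\varphi$ is the standard Gaussian density. We use three standard facts \cite{Ver18}. A $1$-Lipschitz function of $g$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. A finite set $T$ in a ball of radius $r$ has $w(T)\le r\sqrt{2\log|T|}$. A set of $k$ points at mutual distances at least $\rho$ has width at least an absolute constant times $\rho\sqrt{\log k}$ (Sudakov's inequality).

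\section{Poissonization and Gordon's inequality}\label{sec:isolation}

In this section we prove Theorem~\ref{thm:main}(a). Constants depend only on $\kappa$. We use the following form of Gordon's min--max comparison.

\begin{lemma}[Gordon \cite{Gor85,Gor88}]\label{lem:gordon}
Let $T\subseteq\Sph^{n-1}$ and $\Lambda\subseteq\Sph^{k-1}$ be nonempty and compact, and let $f:\Lambda\to\RR$ be continuous. Let $G\in\RR^{k\times n}$ and $\xi\in\RR^k$ have independent standard Gaussian entries. Then
\[
 \EE\min_{v\in T}\max_{\lambda\in\Lambda}\bigl(\ip\lambda{Gv}+f(\lambda)\bigr)\ge\EE\max_{\lambda\in\Lambda}\bigl(\ip\lambda\xi+f(\lambda)\bigr)-w(T).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Call $x$ \emph{narrow} if $w(N(x))^2\le c_1mr^3$. Let $S'$ be the solution set when the number of constraints is Poisson with mean $m$.

We first follow \cite[Proposition~2.2]{GL26}. For $T\subseteq A$, let $\eta_T$ be the indicator that some constraint has $H(g_j)=T$. These indicators are independent. The event $\{x\in S'\}$ says that $\eta_T=0$ for all $T\not\ni x$, so conditioning on it does not affect the other indicators. As a function of those, $\mathsf p(x,S')$ is nondecreasing by \eqref{eq:monotone}, while $\ind\{S'\cap N(x)\ne\varnothing\}$ is nonincreasing. Harris's inequality \cite{Har60} gives
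\[
 \EE\bigl[\mathsf p(x,S')\ind\{S'\cap N(x)\ne\varnothing\}\bigr]\le\PP\bigl(S'\cap N(x)\ne\varnothing\mid x\in S'\bigr)\,\EE\,\mathsf p(x,S').
\]
We sum over narrow $x$. A Poisson variable of mean $m$ equals $m$ with probability at least $1/(3\sqrt m)$, so the probability in (a) is at most
\begin{equation}\label{eq:reduction}
 3\sqrt m\max_{x\text{ narrow}}\PP\bigl(S'\cap N(x)\ne\varnothing\mid x\in S'\bigr).
\end{equation}

Fix a narrow $x$ with $N(x)\neq\varnothing$, and condition on $x\in S'$. Call a constraint \emph{tight} if $\kappa\le\ip{g_j}x\le\kappa+r$. The number $k$ of tight constraints is Poisson with mean at least $c_0mr$ for some $c_0>0$. Given $k$, their projections $P_xg_j$ are independent standard Gaussian vectors in $x^\perp$.

For $y\in N(x)$ we have $r/3\le|P_xy|\le r$ and $0\le1-\ip xy\le r^2/2$. Put $\hat y=P_xy/|P_xy|$. A tight constraint satisfies
\[
 \ip{g_j}x\ip xy\le\kappa+r+(|\kappa|+1)r^2/2\le\kappa+2r .
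\]
Hence $y\in S'$ forces $\ip{g_j}{\hat y}\ge-6$ for every tight $j$. Let $T=\{\hat y:y\in N(x)\}$ and fix $y_0\in N(x)$. Then
\[
 \max_{v\in T}\ip gv\le\frac3r\Bigl(\max_{y\in N(x)}\ip g{P_xy-P_xy_0}+|\ip g{P_xy_0}|\Bigr).
\]
Projections do not increase the width, so $w(T)\le3\sqrt{c_1mr}+3$.

For $k\ge1$, let $\Lambda$ be the set of unit vectors in $\RR^k$ with nonnegative entries, and put
\[
 \Xi=\min_{v\in T}\max_{\lambda\in\Lambda}\sum_{j\text{ tight}}\lambda_j\bigl(-\ip{g_j}v-6\bigr).
\]
If $S'\cap N(x)\ne\varnothing$, then $\Xi\le0$. Every $z\in\RR^k$ satisfies $\max_{\lambda\in\Lambda}\ip\lambda z\ge|z_+|-|z_1|$, where $z_+$ is the coordinatewise positive part. Lemma~\ref{lem:gordon} and Jensen's inequality therefore give $\EE[\Xi\mid k]\ge\gamma\sqrt k-7-w(T)$, with $\gamma=\EE(\xi_1-6)_+>0$. The variable $\Xi$ is $1$-Lipschitz in the Gaussian vectors, and $\PP(k<c_0mr/2)\le e^{-c_0mr/8}$. So the conditional probability in \eqref{eq:reduction} is at most
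\[
 e^{-c_0mr/8}+\exp\Bigl(-\tfrac12\bigl(\gamma\sqrt{c_0mr/2}-3\sqrt{c_1mr}-10\bigr)_+^2\Bigr).
\]
For small enough $c_1$, this is at most $Ce^{-c_1mr}$.
\end{proof}

\section{A reverse inequality}\label{sec:reverse}

In this section and the next, constants depend only on $\kappa$ and $\rho$. A finite measure $\nu$ on $A$ is \emph{spread} if $\nu(\{y:|y-x|\le\rho\})\le1/2$ for every $x\in A$. For such a measure, put
\[
 \|\nu\|=1+\nu(A),\qquad U_\nu(g)=\frac{1+\nu(A)}{1+\nu(H(g))}\ge1 .
\]
Up to the added ones, $U_\nu(g)$ is the reciprocal of the fraction of $\nu$ that survives the constraint $g$. Note that $P_xg+hx$ has the law of $g$ conditioned on $\ip gx=h$.

\begin{lemma}\label{lem:negative}
There are $a_0\in(0,1]$ and $C$ such that every spread $\nu$, every unit vector $x$ and every $h\in\RR$ satisfy
\[
 \EE\,U_\nu(P_xg+hx)^{a_0}\le Ce^{h^2/4},\qquad \EE\,U_\nu(g)^{a_0}\le C .
\]
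\end{lemma}

\begin{proof}
Write $\tilde g=P_xg+hx$, and let $u\ge16$. We bound $\PP(U_\nu(\tilde g)\ge u)$. It vanishes unless $\nu(A)\ge u-1$, which we now assume. Then $\mu=\nu/\nu(A)$ gives mass at most $1/u$ to each ball of radius $\rho$ centered in $A$. Moreover, $U_\nu(\tilde g)\ge u$ implies $\mu(H(\tilde g))\le1/u$.

Draw $k=\lfloor\sqrt u/2\rfloor$ independent points from $\mu$. If $U_\nu(\tilde g)\ge u$, then with probability at least $1-k/u-k^2/(2u)\ge1/2$ these points are at mutual distances greater than $\rho$ and all lie outside $H(\tilde g)$. For fixed separated points $y_1,\dots,y_k$, Sudakov's inequality gives $\EE\max_i\ip{P_xg}{y_i}\ge c\sqrt{\log k}-1$. Put $D=c\sqrt{\log k}-1-|\kappa|$. By Gaussian concentration,
\[
 \PP\bigl(U_\nu(\tilde g)\ge u\bigr)\le2e^{-(D-|h|)_+^2/2}\le2e^{h^2/4-D_+^2/6}\le Ce^{h^2/4}u^{-2a_0}
\]
for some $a_0\in(0,1]$. This proves the first bound. Integrating it against $\varphi(h)\,dh$ proves the second.
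\end{proof}

Lemma~\ref{lem:negative} controls only a small moment of $U_\nu$. The next lemma shows that a moment of order greater than one is finite when the constraint is viewed from a random point that satisfies it.

\begin{lemma}\label{lem:density}
There are $a>0$ and $C$ such that every spread $\nu$ and every $h\ge\kappa$ satisfy
\[
 \varphi(h)\sum_{x\in A}\frac{\nu(x)}{\|\nu\|}\,\EE\,U_\nu(P_xg+hx)^{1+a}\le C .
\]
\end{lemma}

\begin{proof}
Take $a=\min\{a_0,\rho^2\}/4$. For $\eps>0$, let $\psi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,\kappa-\eps]$ and $1$ on $[\kappa,\infty)$. Write $h_x=\ip gx$, and define functions of $g$ by
\[
 Z=\sum_y\nu(y)\psi(h_y),\qquad B=\sum_y\nu(y)\psi'(h_y),\qquad V=\frac{\|\nu\|^a}{(1+Z)^{1+a}} .
\]
The derivative of $V$ in the direction $x$ is
\begin{equation}\label{eq:dV}
 \partial_xV=-(1+a)\frac V{1+Z}\sum_y\nu(y)\psi'(h_y)\ip xy .
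\end{equation}

We first bound $I=\EE\bigl[V\sum_x\nu(x)|h_x|\psi(h_x)\bigr]$. Put $J=\|\nu\|^{-1}\sum_x\nu(x)|h_x|^{1/a}$, so that $\EE J\le C$. By H\"older's inequality, $\sum_x\nu(x)|h_x|\psi(h_x)\le(\|\nu\|J)^aZ^{1-a}$. Since $Z\ge\nu(H(g))$, Lemma~\ref{lem:negative} gives
\begin{equation}\label{eq:I}
 I\le\EE\bigl[J^aU_\nu^{2a}\bigr]\le(\EE J^{2a})^{1/2}(\EE U_\nu^{4a})^{1/2}\le C .
\end{equation}

Next we bound the boundary term $\EE[VB]$. Gaussian integration by parts in the direction $x$ gives $\EE[h_x\psi(h_x)V]=\EE[\psi'(h_x)V]+\EE[\psi(h_x)\partial_xV]$. We multiply by $\nu(x)$, sum over $x$ and use \eqref{eq:dV}, to get
\[
 I\ge\EE[VB]-(1+a)\,\EE\Bigl[\frac V{1+Z}\sum_y\nu(y)\psi'(h_y)\sum_x\nu(x)\psi(h_x)\ip xy\Bigr].
\]
Split the inner sum according to whether $|x-y|\le\rho$. Because $\nu$ is spread and $\rho\le1$,
\[
 \sum_x\nu(x)\psi(h_x)\ip xy\le\frac12+\Bigl(1-\frac{\rho^2}2\Bigr)Z\le\Bigl(1-\frac{\rho^2}2\Bigr)(1+Z).
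\]
Since $\psi'\ge0$ and $(1+a)(1-\rho^2/2)\le1-\rho^2/4$, it follows that
\begin{equation}\label{eq:boundary}
 \EE[VB]\le4I/\rho^2 .
\end{equation}

Finally, let $v_x(s)=\EE\,V(P_xg+sx)$. This function is bounded and has a bounded derivative. For $h\ge\kappa$,
\[
 \varphi(h)v_x(h)=\int_h^\infty\bigl(sv_x(s)-v_x'(s)\bigr)\varphi(s)\,ds\le\EE\bigl[\psi(h_x)\bigl(|h_x|V+|\partial_xV|\bigr)\bigr].
\]
By \eqref{eq:dV}, $|\partial_xV|\le2VB/(1+Z)$. Summing over $x$ and using \eqref{eq:I} and \eqref{eq:boundary}, we obtain
\[
 \varphi(h)\sum_x\nu(x)v_x(h)\le I+2\,\EE[VB]\le C,
\]
with $C$ independent of $\eps$. As $\eps\to0$, $V$ converges pointwise to $U_\nu^{1+a}/\|\nu\|$, and Fatou's lemma finishes the proof.
\end{proof}

We can now state the key proposition. Its hypothesis concerns a fixed point and a single Gaussian constraint. Its conclusion concerns the posterior.

\begin{proposition}\label{prop:reverse}
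There are $q\ge1$, $\theta\in(0,1]$ and $C$ with the following property. Let $\pi$ be a prior, let $s>0$, and let $M:[\kappa,\infty)\to[0,\infty)$ be integrable. For $x\in A$ and $j\le m$, let $\ell_j(x)=\ell_j(x;g_1,\dots,g_j)\ge0$ be measurable, with $\sum_j\ell_j(x)\le s$. Suppose that for all $x$, $j$, $g_1,\dots,g_{j-1}$ and $h\ge\kappa$,
\begin{equation}\label{eq:hyp}
 \EE_g\bigl[e^{\ell_j(x;\,g_1,\dots,g_{j-1},\,P_xg+hx)}-1\bigr]\le M(h)^q .
\end{equation}
Then
\[
 \EE\Biggl[\Bigl(\sum_{x\in S}\frac{\pi(x)}{\pi(S)}\,e^{\sum_j\ell_j(x)/q}\Bigr)^{\theta}\,\ind\{\pi(S)\ge2e^sb_\rho(\pi)\}\Biggr]\le2\exp\Bigl(Cm\int_\kappa^\infty M(h)\,dh\Bigr).
\]
\end{proposition}

\begin{proof}
Let $q=2(1+a)/a$, so that $\frac1{1+a}+\frac2q=1$, and let $\theta=a_0/q$. Put $\beta=2e^sb_\rho(\pi)$. For $0\le j\le m$, define
\[
 Z_j=\sum_{x\in S}\pi(x)\,e^{(\ell_1(x)+\dots+\ell_j(x))/q},\qquad Y_j=\frac{\beta+Z_j}{\beta+Z_0}.
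\]
Each sum runs over the final solution set $S$. In particular $Z_0=\pi(S)$ and $Y_0=1$. When $Z_0\ge\beta$ we have $Z_m/Z_0\le2Y_m$. So it suffices to prove that
\begin{equation}\label{eq:step}
 \EE Y_j^\theta\le\Bigl(1+C\int_\kappa^\infty M\Bigr)\,\EE Y_{j-1}^\theta\qquad(1\le j\le m).
\end{equation}

Condition on all constraints except $g_j$, and write $\EE_j$ for the conditional expectation. Let $S^{(j)}=\bigcap_{i\ne j}H(g_i)$, and put
\[
 \nu'(x)=\beta^{-1}\pi(x)\ind\{x\in S^{(j)}\},\qquad\nu(x)=\nu'(x)\,e^{(\ell_1(x)+\dots+\ell_{j-1}(x))/q}.
\]
Neither measure depends on $g_j$, and both are spread by the choice of $\beta$. With $K=\|\nu\|/\|\nu'\|$ and $\xi_x=e^{\ell_j(x)/q}-1$, we have
\[
 Y_{j-1}=K\,\frac{U_{\nu'}(g_j)}{U_\nu(g_j)},\qquad
 \frac{Y_j}{Y_{j-1}}=1+U_\nu(g_j)\sum_{x\in H(g_j)}\frac{\nu(x)}{\|\nu\|}\,\xi_x .
\]
The first identity, Jensen's inequality and Lemma~\ref{lem:negative} give
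\begin{equation}\label{eq:lowerY}
 \EE_jY_{j-1}^\theta\ge K^\theta/\EE_jU_\nu(g_j)^\theta\ge K^\theta/C .
\end{equation}
For the increment, use $(1+z)^\theta\le1+z$ for $z\ge0$ and $U_\nu\ge1$, and condition on $\ip{g_j}x=h$ in the term indexed by $x$. This gives
\[
 \EE_j\bigl[Y_j^\theta-Y_{j-1}^\theta\bigr]\le K^\theta\int_\kappa^\infty\varphi(h)\sum_x\frac{\nu(x)}{\|\nu\|}\,\EE_g\bigl[U_\nu\,U_{\nu'}^\theta\,\xi_x\bigr]\,dh,
\]
where the three factors are evaluated at $g_j=P_xg+hx$.

For fixed $h$, apply H\"older's inequality with exponents $1+a,q,q$ to the measure $\varphi(h)\|\nu\|^{-1}\nu(dx)\,\PP(dg)$. Its total mass is at most $\varphi(h)\le1$. The norm of $U_\nu$ is bounded by Lemma~\ref{lem:density}. The norm of $U_{\nu'}^\theta$ is bounded by Lemma~\ref{lem:negative}, because $\varphi(h)e^{h^2/4}\le1$. The norm of $\xi_x$ is at most $M(h)$, by \eqref{eq:hyp} and the inequality $\xi_x^q\le e^{\ell_j(x)}-1$. Therefore
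\[
 \EE_j\bigl[Y_j^\theta-Y_{j-1}^\theta\bigr]\le CK^\theta\int_\kappa^\infty M .
\]
Together with \eqref{eq:lowerY}, this proves \eqref{eq:step}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Part (a) was proved in Section~\ref{sec:isolation}. For part (b) we apply Proposition~\ref{prop:reverse}, with $\ell_j(x)$ measuring the squared width that the neighbors of $x$ lose to the $j$th constraint.

\subsection{Loss of width under one half-space}

\begin{lemma}\label{lem:width}
Let $T$ be a finite subset of the unit ball, let $\zeta\le1$, and put $T_g=\{v\in T:\ip gv\ge\zeta\}$. Then, with $\zeta_-=\max\{-\zeta,0\}$,
\[
 \EE\Bigl[\exp\Bigl(\frac{w(T)^2-w(T_g)^2}{1024}\Bigr)-1\Bigr]\le3e^{-\zeta_-^2/4}.
\]
\end{lemma}

\begin{proof}
We may assume that $W=w(T)>0$. Let $g'$ be an independent copy of $g$, and put
\[
 D=\Bigl(\max_{v\in T}\ip{g'}v-\max_{v\in T_g}\ip{g'}v\Bigr)_+,
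\]
where a maximum over the empty set is $0$. We claim that
\begin{equation}\label{eq:tail}
 \PP(WD>u)\le6e^{-u/128}\qquad(u\ge0).
\end{equation}
This is trivial for $u<36$. If $u>4W^2$, then $WD>u$ implies $\max_{v\in T}|\ip{g'}v|>u/(2W)\ge W+u/(4W)$. That event has probability at most $2e^{-u^2/(32W^2)}\le2e^{-u/8}$.

Now let $36\le u\le4W^2$, and put $z=\sqrt u/2\in[3,W]$ and $s=z/W\le1$. Let $v_0$ and $v_s$ maximize $\ip{g'}\cdot$ and $\ip{g'+sg}\cdot$ over $T$, with ties broken in a fixed order. The vectors
\[
 g^+=\frac{g'+sg}{\sqrt{1+s^2}},\qquad g^-=\frac{g-sg'}{\sqrt{1+s^2}}
\]
are independent and standard, $v_s$ is a function of $g^+$, and
\[
 \ip g{v_s}=\frac{s\max_{v\in T}\ip{g^+}v+\ip{g^-}{v_s}}{\sqrt{1+s^2}} .
\]
Outside an event of probability $6e^{-z^2/32}=6e^{-u/128}$, we have
\[
 \bigl|\max_{v\in T}\ip{g^+}v-W\bigr|\le W/4,\qquad|\ip{g^-}{v_s}|\le z/4,\qquad|\ip g{v_0}|\le z/2 .
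\]
In that case $1\le z/(2\sqrt2)\le\ip g{v_s}\le3z/2$, so $v_s\in T_g$. The optimality of $v_s$ then gives
\[
 WD\le W\ip{g'}{v_0-v_s}\le Ws\ip g{v_s-v_0}\le2z^2\le u .
\]
This proves \eqref{eq:tail}, which implies $\EE e^{WD/256}\le7$.

If $\ip g{v_0}\ge\zeta$ then $D=0$, so $\PP(D>0)\le e^{-\zeta_-^2/2}$. Also $W^2-w(T_g)^2\le2W\,\EE[D\mid g]$. By the inequalities of Jensen and Cauchy--Schwarz, the expectation in the lemma is at most
\[
 \EE\bigl[e^{WD/512}\ind\{D>0\}\bigr]\le\sqrt7\,e^{-\zeta_-^2/4}. \qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We take $C_2\ge1$, so that $t\ge1$. Call $x$ \emph{wide} if $w(N(x))^2\ge tr^2$. For $0\le j\le m$, define the subset of the unit ball
\[
 T_j(x)=\{P_xy/r:y\in N(x)\cap S_j\}.
\]
Since $0\le1-\ip xy\le r^2/2$ on $N(x)$, we have $w(N(x))\le r\,w(T_0(x))+r^2/2$. So a wide $x$ has $w(T_0(x))\ge\sqrt t/2$. For wide $x$, put
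\[
 F_j(x)=\frac{\bigl(t/4-w(T_j(x))^2\bigr)_+}{1024},\qquad\ell_j(x)=F_j(x)-F_{j-1}(x),
\]
and put $\ell_j(x)=0$ for all other $x$. Then
\begin{equation}\label{eq:ell}
 0\le\ell_j(x)\le\frac{w(T_{j-1}(x))^2-w(T_j(x))^2}{1024},\qquad\sum_{j}\ell_j(x)\le s:=\frac t{4096}.
\end{equation}
The sum equals $s$ if $x$ is wide and $S\cap N(x)=\varnothing$.

To check \eqref{eq:hyp}, let $g_j=P_xg+hx$ with $h\ge\kappa$, and put $\zeta=1-(h-\kappa)/(2r)$. For $y\in N(x)$ and $v=P_xy/r$,
\[
 \ip{g_j}y-\kappa=r\ip gv+(h-\kappa)\ip xy-\kappa(1-\ip xy)\ge r\bigl(\ip gv-\zeta\bigr),
\]
because $\ip xy\ge1/2$ and $|\kappa|r^2/2\le r$. So $T_j(x)$ contains $\{v\in T_{j-1}(x):\ip gv\ge\zeta\}$. By \eqref{eq:ell} and Lemma~\ref{lem:width}, \eqref{eq:hyp} holds with
\[
 M(h)^q=3\exp\Bigl(-\frac14\Bigl(\frac{h-\kappa}{2r}-1\Bigr)_+^2\Bigr),\qquad\text{and then}\quad\int_\kappa^\infty M\le Cr .
\]

Let $Q$ be the posterior probability that $X$ is wide and $S\cap N(X)=\varnothing$. Since $Q\le1$,
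\[
 Q\le Q^\theta\le e^{-\theta s/q}\Bigl(\sum_{x\in S}\frac{\pi(x)}{\pi(S)}\,e^{\sum_j\ell_j(x)/q}\Bigr)^\theta .
\]
As $e^t\ge2e^s$, Proposition~\ref{prop:reverse} bounds the probability in (b) by $2\exp(Cmr-\theta s/q)$. This is at most $2e^{-c_2t}$ with $c_2=\theta/(8192q)$, provided that $C_2\ge C/c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\beta=2b_\rho(\pi)$, and let $\nu_j$ be the restriction of $\pi/\beta$ to $S_{j-1}$. It is spread and independent of $g_j,\dots,g_m$. Applying Lemma~\ref{lem:negative} once for each constraint gives
\[
 \EE\Bigl(\frac{\beta+1}{\beta+\pi(S)}\Bigr)^{a_0}=\EE\prod_{j=1}^mU_{\nu_j}(g_j)^{a_0}\le C^m .
\]
If $\pi(S)<e^mb_\rho(\pi)$, the ratio on the left is at least $e^{(C_3-1)m}/3$. Markov's inequality proves (c) for large enough $C_3$.
\end{proof}

\section{Proofs of the corollaries}\label{sec:corollaries}

Constants may now depend on $\alpha$, and $n$ is large.

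\subsection{Binary weights}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Two points of $A$ at Hamming distance $d$ are at Euclidean distance $2\sqrt{d/n}$. So the shell $N(x)$ of outer radius $r$ is empty if $r<2/\sqrt n$. Otherwise it has at most $(4e/r^2)^{r^2n/4}$ elements, and $w(N(x))^2\le r^4n\log(4e/r^2)$. This is at most $c_1mr^3$ when $r\le r_1$, for a suitable $r_1=r_1(\alpha,\kappa)$. Sum the bound of Theorem~\ref{thm:main}(a) over the radii $r=2^{-i}r_1\ge2/\sqrt n$, and take $\delta=r_1^2/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twoscale}]
If two points differ in $d$ strong and $d'$ weak coordinates, their squared distance is $4(d+\eps^2d')/((1+\eps^2)n)$. For $\eps\le1$ it lies between $2d/n$ and $4d/n+4\eps^2$. A ball of radius $\rho=1/2$ thus requires $d\le n/8$, and the uniform prior has $b_\rho(\pi)\le e^{-n/4}$ by Hoeffding's inequality. Take $\alpha_0=1/(4C_3)$. By Theorem~\ref{thm:main}(c), $\pi(S)\ge e^mb_\rho(\pi)$ with probability tending to one.

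For (i), let $N(x)$ consist of all points with $d=\lfloor c\eps^{4/3}n\rfloor$. If $\eps^{2/3}\le c$, these points lie within $r=\sqrt{8c}\,\eps^{2/3}$ of $x$. The weak coordinates are unrestricted, so $w(N(x))\ge\eps\sqrt n/2$. Put
\[
 t=\frac{\eps^2n}{4r^2}=\frac{\eps^{2/3}n}{32c}.
\]
Since $mr\le\alpha\sqrt{8c}\,\eps^{2/3}n$, we have $t\ge C_2(1+mr)$ when $c$ is small. We have $t\le m$ when $\eps_0$ is small. Theorem~\ref{thm:main}(b) now gives (i).

For (ii), let $N(x)$ be the shell of outer radius $r$. Its weak coordinates contribute at most $\eps\sqrt n$ to the width. Its strong coordinates take at most $(2e/r^2)^{r^2n/2}$ values. Hence
\[
 w(N(x))^2\le2\eps^2n+2r^4n\log(2e/r^2).
\]
This is at most $c_1mr^3$ for $C'\eps^{2/3}\le r\le r_1$, where $C'$ and $r_1$ do not depend on $\eps$. Apply Theorem~\ref{thm:main}(a) at the radii $2^{-i}r_1$ in this range. This gives (ii) when $2C\ge C'^2$ and $4\delta+4\eps_0^2\le r_1^2$.
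\end{proof}

\subsection{Integer weights}

Let $\Sigma_L=\{-L,\dots,L\}^n\setminus\{0\}$. We place $\sigma\in\Sigma_L$ at the point $\bar\sigma=\sigma/|\sigma|$, and take $\kappa=0$ and the uniform prior. By comparing volumes,
\begin{equation}\label{eq:count}
 \text{a ball of radius $s\sqrt n$ in $\RR^n$ contains at most $(5(s+1))^n$ integer points.}
\end{equation}
We first show that there are many solutions at every density below $2$.

\begin{lemma}\label{lem:many}
For $0<\alpha<2$ there is $D=D(\alpha)$ such that, if $L\ge\log n$, then $|S|\ge e^{-Dn}L^n$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $G$ be the matrix with rows $g_j$. Let $T$ be the set of unit vectors $v$ with $\|v\|_\infty\le R/\sqrt n$. By truncating the coordinates of $g$ and normalizing, one sees that $\liminf_nw(T)/\sqrt n\to1$ as $R\to\infty$. Fix $R$ so that this limit inferior exceeds $\sqrt{\alpha/2}$.

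The nonnegative unit vectors of $\RR^m$ have width at most $\sqrt{m/2}$. By Lemma~\ref{lem:gordon} for $G^\top$ and Gaussian concentration, with probability tending to one,
\[
 \max_{v\in T}\ip\lambda{Gv}\ge c\sqrt m\,|\lambda|\ge c\|\lambda\|_1\qquad\text{for all }\lambda\in[0,\infty)^m .
\]
The minimax theorem gives a point $v$ in the convex hull of $T$ with $\ip{g_j}v\ge c$ for all $j$. After rescaling we obtain $z\in[-1,1]^n$ with $\ip{g_j}z\ge\gamma\sqrt n$ for all $j$, where $\gamma=c/R$. We may also assume that $|g_j|\le2\sqrt n$ for all $j$, and that $G$ has operator norm at most $3\sqrt n$.

Round the coordinates of $Lz/2$ to adjacent integers, independently and without bias. By Hoeffding's inequality, some outcome $\sigma_0$ changes each inner product with a row by at most $2\sqrt{n\log n}$. Since $L\ge\log n$, it satisfies $\ip{g_j}{\sigma_0}\ge\gamma L\sqrt n/4$ for all $j$.

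Now partition $\RR^m$ into half-open cubes of side $\gamma L\sqrt n/4$. The points $Gu$ with $u\in\{0,\dots,\lfloor L/4\rfloor\}^n$ have norm at most $Ln$. By \eqref{eq:count} in dimension $m$, they occupy at most $e^{Cn}$ cubes. So one cube receives at least $e^{-Cn}(L/4)^n$ of the vectors $u$. Fix one of these, $u_0$. For each of them, $\sigma_0+u-u_0$ has entries in $[-L,L]$ and a positive inner product with every row, so it lies in $S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:integer}]
By \eqref{eq:count}, for a small constant $\eta>0$, at most $e^{-(D+1)n}L^n$ integer vectors have norm below $\eta L\sqrt n$. Call the other elements of $\Sigma_L$ \emph{regular}. By Lemma~\ref{lem:many}, a uniformly random solution is regular with probability tending to one.

For a unit vector $x$, the set $\{\sigma\in\Sigma_L:|\bar\sigma-x|\le\rho\}$ is covered by $\lceil1/\rho\rceil+1$ balls of radius $2\rho L\sqrt n$. For a small constant $\rho$, it also has at most $e^{-(D+1)n}L^n$ elements. Hence, with probability tending to one,
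\begin{equation}\label{eq:deloc}
 \pi(S)\ge e^nb_\rho(\pi).
\end{equation}

We next compare distances. Let $\sigma,\tau\in\Sigma_L$ with $|\sigma|\ge\eta L\sqrt n/2$, and suppose that $d=\tau-\sigma$ has $|d|^2\le n/\log n$. Then
\begin{equation}\label{eq:angle}
 \frac{|d|}{2L\sqrt n}\le|\bar\tau-\bar\sigma|\le\frac{4|d|}{\eta L\sqrt n}.
\end{equation}
The upper bound follows from $|\bar\tau-\bar\sigma|\le2|d|/|\sigma|$. For the lower bound, integrality gives $\|d\|_1\le|d|^2$. So $|\ip d{\bar\sigma}|\le L|d|^2/|\sigma|\le|d|/2$, and $|\bar\tau-\bar\sigma|\ge|P_{\bar\sigma}d|/|\tau|\ge|d|/(2L\sqrt n)$. Put $k_*=n/(L\log L)^2$, and note that $k_*\le n/\log^2n$.

\emph{Lower bound.} Let $c>0$ be small. There is nothing to prove unless $ck_*\ge1$. In that case $\sqrt n/L\ge(\log n)/(4\sqrt c)$, as one sees by treating $L\le n^{1/4}$ and $L>n^{1/4}$ separately. For dyadic $r$ and regular $\sigma$, let
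\[
 N(\sigma)=\{\tau\in\Sigma_L:1\le|\tau-\sigma|^2\le ck_*,\ r/2\le|\bar\tau-\bar\sigma|\le r\},
\]
and let $N(\sigma)=\varnothing$ for the other $\sigma$. Put $k=4r^2L^2n$. By \eqref{eq:angle}, all these sets are empty unless $1\le k\le256ck_*/\eta^2$, which leaves $O(\log n)$ values of $r$. Also by \eqref{eq:angle}, each $\tau\in N(\sigma)$ has $\|\tau-\sigma\|_1\le k$, so $|N(\sigma)|\le(4en/k)^k$. Since $mr\ge\alpha\sqrt{nk}/(4L)$,
\[
 \frac{w(N(\sigma))^2}{mr^3}\le\frac{8L}\alpha\sqrt{\frac kn}\,\log\frac{4en}k\le C'\sqrt c\,\log\frac ec ,
\]
where $C'$ does not depend on $c$. The last step uses that the middle expression increases with $k$ in this range. For small $c$ the right side is at most $c_1$. Moreover $mr\ge\alpha(\log n)/(16\sqrt c)$. So for small $c$, the bounds of Theorem~\ref{thm:main}(a) sum to $o(1)$.

\emph{Upper bound.} Let $C$ be large and $k=\lceil Ck_*\rceil$. For regular $\sigma$, choose in each coordinate a step $\pm1$ that stays in $[-L,L]$. Let $N(\sigma)$ consist of the vectors obtained by taking these steps in exactly $k$ coordinates, and let $N(\sigma)=\varnothing$ for the other $\sigma$. By \eqref{eq:angle}, we may take $r=4\sqrt k/(\eta L\sqrt n)$.

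By the Gilbert--Varshamov argument, there are $\exp(c'k\log(n/k))$ sets of $k$ coordinates whose pairwise symmetric differences have size at least $k$. By \eqref{eq:angle}, the corresponding points of the sphere are at mutual distances at least $\eta r/8$. Sudakov's inequality gives
\[
 w(N(\sigma))^2\ge tr^2\qquad\text{with}\quad t=c''k\log(n/k),
\]
where $c''>0$ does not depend on $C$. Here $t\to\infty$ and $t=o(n)$. Since $\sqrt u\log(1/u)$ increases for small $u$,
\[
 \frac t{mr}\ge\frac{c''\eta}{4\alpha}\,L\sqrt{\frac kn}\,\log\frac nk\ge\frac{c''\eta}{4\alpha}\sqrt C .
\]
So $t\ge C_2(1+mr)$ for large $C$. By Theorem~\ref{thm:main}(b) and \eqref{eq:deloc}, with probability tending to one there is a solution $\tau$ with $|\tau-\sigma|^2=k$.
\end{proof}

\section*{Statement of AI use}
This paper was written by an AI system. It has not been refereed.

\end{document}
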